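# A Simpler Analysis for Bandit Learning in Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-sided matching market with bandit feedback, $N$ players learn their preferences over $K\ge N$ arms while competing for them. Kong, Wang and Li (NeurIPS 2024) bound the player-optimal stable regret of their adaptive online Gale-Shapley algorithm by $O(N^2\log T/\Delta^2+K\log T/\Delta)$, where $T$ is the horizon and $\Delta$ is a preference gap. We give a simpler proof of this bound, for arbitrary markets and with the same gap. The proof rests on one count: the number of blocks of rounds in which a player explores any of the $N$ arms of the stable matching. This count controls both the player's own costly exploration and the rejections it causes for others. All remaining exploration is handled as in single-player elimination. No comparison with a run of offline Gale-Shapley, telescoping over restarts, or joint subdivision of two players' timelines is needed.

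## 1 Introduction

Labor markets, school admissions and online advertising all match participants on two sides, each with preferences over the other. When the preferences are known, the Gale-Shapley (GS) algorithm [4] finds the stable matching that is best for the proposing side. On many platforms, however, one side discovers its preferences only by being matched.

Liu *et al.* [11] analyze this situation as a multi-armed bandit problem with competing players. The most demanding of their benchmarks is the player-optimal stable matching. Zhang *et al.* [15] and Kong and Li [5] obtain $O(K\log T/\Delta^2)$ regret against it without knowing the gap. Kong, Wang and Li [7, Theorem 4.1] then obtain $O(N^2\log T/\Delta^2+K\log T/\Delta)$ with the adaptive online Gale-Shapley (AOGS) algorithm. This is better when arms greatly outnumber players.

Two features make AOGS delicate to analyze. A player restarts whenever it loses an arm, which brings eliminated arms back. Also, a player who has settled on an arm can be displaced by others who are still exploring. The proof in [7] treats these by separate arguments. This paper contributes the following.

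- We prove the bound by a single count of blocks (Lemma A.1), which handles both features. Table 1 lists the arguments it replaces. The only result used without proof is the subgaussian tail bound.
- The proof applies directly to the block implementation of AOGS. The analysis in [7] assumes that exploring players are always matched. We supply a timetable that gives the property needed, and show that the choice of timetable matters.

| Task | Kong, Wang and Li [7] | This paper |
|---|---|---|
| Correctness of commitments | Identify them with offline GS proposals, then count the arms proposed to | One blocking pair |
| The $K\log T/\Delta$ term | Split the arms after each restart, distinguish two threshold cases, and telescope over restarts | One inequality on the cumulative observation count |
| Rejections | Overlay the restart times of two players and bound each slice | Reuse the count that bounds exploration |

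Table 1: The two proofs compared. Both give $O(N^2\log T/\Delta^2+K\log T/\Delta)$ with the gap of Definition 3.1.

## 2 Related Work

Under serial dictatorship, Sankararaman *et al.* [12] prove an $\Omega(\max\{N\log T/\Delta^2,K\log T/\Delta\})$ lower bound, Wang and Li [13] attain this order, and Xu *et al.* [14] study exact instance-dependent constants. Player-optimal guarantees for general decentralized markets appear in [2, 5, 15]. The definition of the gap varies among these works. Kong and Li [6] interleave learning with the steps of deferred acceptance, and AOGS [7] combines this design with arm elimination. Kunisetty and Ghosh [9] adapt AOGS to distorted utilities and refer to [7] for the handling of collisions.

The closest work is [7], from which we take the algorithm, its confidence intervals, and the division of a player's time at its restarts. Three other ingredients are classical. Our blocking-pair step is the optimality argument of Gale and Shapley [4]. Bounding the observations of a surviving arm is the standard analysis of successive elimination [3]. The timetable comes from König's edge-coloring theorem [8], which Athanasopoulos *et al.* [1] have already used to schedule pure exploration in matching markets. What we add is the accounting in Appendix A.

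## 3 Setting

There are players $i\in[N]$ and arms $j\in[K]$, with $N\le K$ and $K\ge2$. The horizon is $T\ge 2$. Player $i$ has unknown utilities $\mu_{i,j}\in(0,1]$, distinct across arms. Arm $j$ has known utilities $\pi_{j,i}$, distinct across players.

In each round, every player proposes to at most one arm, and every arm accepts its favorite proposer. A player $i$ accepted by arm $j$ observes a fresh, independent, 1-subgaussian reward $X_i(t)$ with mean $\mu_{i,j}$. An unmatched player receives $X_i(t)=0$.

A pair $(i,j)$ *blocks* a matching if $i$ prefers $j$ to its partner, and $j$ is unmatched or prefers $i$ to its partner. A matching with no blocking pair is *stable*. Let $m^*$ be the player-optimal stable matching [4], and let $m_i^*$ be the arm of player $i$. The regret of player $i$ is

$$Reg_i(T)=\mathbb E\Big[\sum_{t=1}^T\big(\mu_{i,m_i^*}-X_i(t)\big)\Big].$$

**Definition 3.1.** Let $\Delta_{i,j}=\mu_{i,m_i^*}-\mu_{i,j}$, and let

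$$\Delta=\min\big\{\mu_{i,j}-\mu_{i,j'}\;:\;i\in[N],\ \ \mu_{i,j}\ge\mu_{i,m_i^*},\ \ \mu_{i,j'}<\mu_{i,j}\big\}.$$

This is the gap of [7, Definition 3.1], called $\mathrm{gap}_4$ there. It is the smallest difference between consecutive arms in any player's ranking, down to the arm just after $m_i^*$.

Let $S=\{m_1^*,\dots,m_N^*\}$. An arm outside $S$ is unmatched in $m^*$, so stability gives

$$\mu_{i,j}\ge\mu_{i,m_i^*}\quad\Longrightarrow\quad j\in S. \tag{1}$$

In particular, $\Delta_{i,j}\ge\Delta$ for every $j\notin S$.

## 4 Adaptive Online Gale-Shapley Algorithm

We state AOGS in the block form of [7, Section 4.1], where a player explores its $N$ least-observed available arms for $2N$ rounds and then runs its tests.

Player $i$ keeps a set $\mathcal D_i$ of deleted arms and a set $\mathcal A_i\subseteq[K]\setminus\mathcal D_i$ of available arms. It is either *exploring* or *committed*. Let $n_{i,j}$ be the number of rewards it has observed from arm $j$, and let $\hat\mu_{i,j}$ be their average. These statistics are never reset. Put

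$$\mathrm{UCB}_{i,j}=\hat\mu_{i,j}+\sqrt{6\log T/n_{i,j}},\qquad \mathrm{LCB}_{i,j}=\hat\mu_{i,j}-\sqrt{6\log T/n_{i,j}},$$

with values $+\infty$ and $-\infty$ when $n_{i,j}=0$. For player $i$, arm $j$ *beats* arm $j'$ if $\mathrm{LCB}_{i,j}>\mathrm{UCB}_{i,j'}$.

**Algorithm 1** (AOGS [7]). Initially every player is exploring, with $\mathcal D_i=\emptyset$ and $\mathcal A_i=[K]$. Repeat the following steps until round $T$.

1. **Play** a block of $2N$ rounds, updating the statistics. A committed player always proposes to its arm. An exploring player $i$ takes a *batch* $B_i$ of the $\min\{N,|\mathcal A_i|\}$ least-observed arms of $\mathcal A_i$. It proposes to each of them twice and abstains in any remaining rounds. The timetable never sends two exploring players to the same arm in the same round.
2. **Eliminate.** For each $i$, while $|\mathcal A_i|>N$ and some arm of $\mathcal A_i$ is beaten by another arm of $\mathcal A_i$, remove one such beaten arm.
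3. **Commit.** For each exploring $i$, if some $j\in\mathcal A_i$ beats all other arms of $\mathcal A_i$, set $\mathcal A_i=\{j\}$ and commit $i$ to $j$.
4. **Delete.** For each ordered pair $i\ne i'$ in turn, check whether $i'$ is committed to an arm $j\in\mathcal A_i$ with $\pi_{j,i'}>\pi_{j,i}$. If so, add $j$ to $\mathcal D_i$, reset $\mathcal A_i=[K]\setminus\mathcal D_i$, and make $i$ exploring.

Ties and orders are arbitrary. The timetable in Step 1 exists by Lemma B.2, run twice.

### 4.1 Theoretical Results

**Theorem 4.1.** *Under Algorithm 1, every player $i$ has*

$$Reg_i(T)\le \frac{384N^2\log T}{\Delta^2}+\sum_{j\notin S}\frac{96\log T}{\Delta_{i,j}}+16N^2+4K=O\!\left(\frac{N^2\log T}{\Delta^2}+\frac{K\log T}{\Delta}\right).$$

The implied constant is absolute. The proof is in Appendix A. We first explain its idea, and then address three details on which the description in [7] admits more than one reading.

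**Key idea of the proof.** Ask whether a player's batch contains its best available arm. If it does not, every arm in the batch has at most as many observations as that arm and has survived comparison with it. The single-player bound then applies, whatever restarts came before. If it does, every available arm either is observed now or already has at least as many observations as the best arm. After $O(\log T/\Delta^2)$ such blocks without a restart, the player must commit.

It follows that each player explores $S$ in only $O(N\log T/\Delta^2)$ blocks. Each of these costs the player at most $2N$ and causes at most two rejections for any other player. Exploration outside $S$ displaces nobody, because committed players hold only arms of $S$.

**The timetable.** Lemma B.2 of [7] places each batch arm once in $2N$ rounds and leaves the other rounds unspecified. They cannot be left unmatched. To see this, take $N=1$, noiseless rewards and $\Delta<1/2$. Let the best mean be $1$, the second be $1-\Delta$, and the rest lie in $[1-2\Delta,1-\Delta)$. An arm cannot be beaten until its confidence radius is below $2\Delta$. Commitment therefore needs at least $3(K-1)\log T/(2\Delta^2)$ observations. One unmatched round per observation would make the regret at least this large for large $T$, contradicting the stated order when $K=\lceil1/\Delta\rceil$ and $\Delta\to0$. With König's timetable, a full batch occupies every round.

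**One elimination at a time.** Suppose Step 2 removes at most one arm per block. In Appendix A, also call a block *opening* if it immediately follows an elimination by that player. There are then at most $NK$ opening blocks per player instead of $N$, and the rest of the proof is unchanged. The bound grows by at most $4N^2K$. A horizon-independent term of this order is also set aside in [7, Section 4.1].

**Testing after every round.** The appendix of [7] idealizes AOGS by testing after every round and assuming that explorers never collide. The same argument covers this version, with each explorer choosing a least-observed available arm. See Remark A.5.

## 5 Conclusion

The regret bound of AOGS follows from counting how often each player explores the arms of the stable matching. Like Theorem 4.1 of [7], our theorem concerns the centralized algorithm. We have not revisited the decentralized extension sketched there, or the separate result on centralized UCB under the $\alpha$-condition. Our argument does not settle whether $N^2$ can be replaced by $N$ in general markets.

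## A Proof of Theorem 4.1

Put $L=96\log T$, $\ell=L/\Delta^2$ and $M=N(\ell+4)$. Let $\mathcal F$ be the event that some $\mu_{i,j}$ lies outside $[\mathrm{LCB}_{i,j},\mathrm{UCB}_{i,j}]$ at some time. Let $b_i$ be the best arm for player $i$ outside the current set $\mathcal D_i$.

Unless stated otherwise, sets and counts in a block are taken at its start. The horizon may cut the last block short. This is harmless, since the counting below uses only observations from blocks that have a successor.

An *epoch* of player $i$ is a maximal run of blocks with the same $\mathcal D_i$. Within an epoch, $b_i$ is fixed and $\mathcal A_i$ can only shrink. The first block of an epoch is *opening* for $i$. A block is *contested* for $i$ if it is opening for $i$, or if $i$ is exploring and $B_i\cap S\neq\emptyset$.

We deduce the theorem from the four lemmas below. Each lemma uses only later ones.

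Fix $i$. Define its *loss* in a round as $\Delta_{i,j}$ if it is matched to $j$, and as $\mu_{i,m_i^*}$ if it is unmatched. Each loss is at most $1$, and $Reg_i(T)$ is the expected total loss. On $\neg\mathcal F$, Lemma A.3 gives $b_i\in S\cap\mathcal A_i$ and $\mu_{i,b_i}\ge\mu_{i,m_i^*}$. There are three kinds of blocks.

1. *Contested blocks.* By Lemma A.1, these cost at most $2NM$.

2. *Other blocks in which $i$ is committed.* The player proposes to $b_i$, so its loss is positive only when it is rejected. By Lemma A.2(a), an exploring player $i'$ then proposes to $b_i\in S$, so the block is contested for $i'$. Each $i'$ has at most $M$ contested blocks and proposes to $b_i$ at most twice in each block that it explores. The total cost is at most $2(N-1)M$.

3. *Other blocks in which $i$ is exploring.* The batch avoids $S$, so it omits $b_i$. By Lemma A.2(a) and (c), the player is matched in every round, and each $j\in B_i$ has $n_{i,j}\le L/\Delta_{i,j}^2$. Each such block raises $n_{i,j}$ by two. Hence an arm $j\notin S$ is played at most $L/\Delta_{i,j}^2+2$ times in these blocks, at a cost of at most $L/\Delta_{i,j}+2$.

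By Lemma A.4, the event $\mathcal F$ contributes at most $T\,\mathbb P(\mathcal F)\le\min\{T,2NK/T\}\le\sqrt{2NK}\le2K$. Therefore

$$Reg_i(T)\le 4NM+\sum_{j\notin S}\frac{L}{\Delta_{i,j}}+4K,$$

which is the stated bound. ∎

**Lemma A.1.** *On $\neg\mathcal F$, each player has at most $M$ contested blocks.*

*Proof.* By Lemma A.3, $|\mathcal D_i|\le N-1$. So player $i$ has at most $N$ epochs and at most $N$ opening blocks. In every other contested block it explores, and by Lemma A.2(a) it observes each batch arm twice. We split these blocks into two cases.

*Blocks with $b_i\notin B_i$.* The batch contains some $j\in S$. By Lemma A.2(c), $n_{i,j}\le\ell$, and the block raises this count by two. This can happen at most $\ell/2+1$ times for each of the $N$ arms of $S$.

*Blocks with $b_i\in B_i$.* Number these blocks $1,2,\dots$ within one epoch. We claim that after the $k$-th, every available arm has at least $2(k-1)$ observations. This is trivial for $k=1$. For $k\ge2$, an arm in the batch had at least $2(k-2)$ observations by induction and gains two. An available arm outside the batch already had at least as many as $b_i$, which had at least $2(k-1)$. This proves the claim.

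If there is a $(k+1)$-th such block, the claim and Lemma A.2(b) give $2(k-1)\le\ell$. So each epoch has at most $\ell/2+2$ of them.

The total is at most $N+N(\ell/2+1)+N(\ell/2+2)=M$. ∎

**Lemma A.2.** *On $\neg\mathcal F$, the following hold in any block that is not opening for $i$.*

*(a) Player $i$ can be rejected only if it is committed, and only in favor of an exploring player.*

*(b) If $i$ is exploring, some $j\in\mathcal A_i$ has $n_{i,j}\le\ell$.*

*(c) If $i$ is exploring and $b_i\notin B_i$, then $|B_i|=N$ and every $j\in B_i$ has $n_{i,j}\le L/(\mu_{i,b_i}-\mu_{i,j})^2\le\ell$.*

*Proof.* The preceding Step 4 left player $i$ unchanged. By Lemma A.3, $b_i$ is available and its mean exceeds that of every other available arm by at least $\Delta$.

(a) Step 4 creates no commitments. So if an arm of $\mathcal A_i$ preferred a player now committed to it over $i$, that step would have deleted the arm. Thus $i$ can lose only to an explorer, and the timetable keeps explorers apart.

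(b) Player $i$ did not commit in Step 3, so $b_i$ fails to beat some other available arm. By Lemma A.4, one of these two arms has at most $\ell$ observations.

(c) The batch omits an available arm, so $|\mathcal A_i|>N$ and $|B_i|=N$. Since Step 2 stopped, $b_i$ beats no available arm. The choice of batch gives $n_{i,j}\le n_{i,b_i}$ for $j\in B_i$. Apply Lemma A.4 to $b_i$ and $j$. ∎

**Lemma A.3.** *On $\neg\mathcal F$, every player $i$ satisfies, at all times,*

$$\mathcal D_i\subseteq S\setminus\{m_i^*\}\qquad\text{and}\qquad b_i\in\mathcal A_i .$$

*Consequently $\mu_{i,b_i}\ge\mu_{i,m_i^*}$, $b_i\in S$, and $\mu_{i,b_i}-\mu_{i,j}\ge\Delta$ for every $j\in\mathcal A_i\setminus\{b_i\}$.*

*Proof.* The consequences follow from $m_i^*\notin\mathcal D_i$, (1) and Definition 3.1. We prove the displayed statements by induction over the updates. They hold initially. Steps 2 and 3 discard only arms beaten by an available arm, so on $\neg\mathcal F$ they never discard $b_i$.

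Suppose Step 4 adds $j$ to $\mathcal D_i$ because of player $i'$. Then $\mathcal A_{i'}=\{j\}$, so by induction $j=b_{i'}\in S$ and $\mu_{i',j}\ge\mu_{i',m^*_{i'}}$. If $j=m_i^*$, this inequality is strict. Since $\pi_{j,i'}>\pi_{j,i}$, the pair $(i',j)$ would then block $m^*$. Hence $j\in S\setminus\{m_i^*\}$. The reset makes the new $b_i$ available. ∎

**Lemma A.4.** *We have $\mathbb P(\mathcal F)\le2NK/T^2$. On $\neg\mathcal F$, if $\mu_{i,b}>\mu_{i,j}$ and $b$ does not beat $j$ for player $i$, then*

$$\min\{n_{i,b},n_{i,j}\}\le L/(\mu_{i,b}-\mu_{i,j})^2 .$$

*Proof.* By Lemma B.1, the average of the first $n$ rewards of a pair deviates from its mean by more than $\sqrt{6\log T/n}$ with probability at most $2T^{-3}$. Sum over the $NK$ pairs and over $n\le T$.

For the second statement, let $n$ be the minimum, which we may assume is positive. Then

$$\mu_{i,b}-2\sqrt{6\log T/n}\le\mathrm{LCB}_{i,b}\le\mathrm{UCB}_{i,j}\le\mu_{i,j}+2\sqrt{6\log T/n}.$$

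Rearranging gives the claim. ∎

**Remark A.5** (Testing after every round). In the idealized version from Section 4.1, a block is one round and a batch is one least-observed arm $j$. Lemmas A.2(a), A.2(b), A.3 and A.4 hold with the same proofs. So $n_{i,j}\le\ell$ in every non-opening exploring round.

Each player therefore has at most $N+N(\ell+1)$ contested rounds. Its own contested rounds and its other rejections together cost at most $N^2(\ell+2)$. Non-opening exploration with $|\mathcal A_i|\le N$ uses at most $N$ arms per epoch, so it costs at most $N^2(\ell+1)$. In the remaining exploring rounds, $j\notin S$ and $|\mathcal A_i|>N$, and the proof of Lemma A.2(c) gives $n_{i,j}\le L/\Delta_{i,j}^2$. Hence

$$Reg_i(T)\le N^2(2\ell+3)+\sum_{j\notin S}L/\Delta_{i,j}+3K .$$

## B Technical Lemmas

**Lemma B.1** ([10, Corollary 5.5]). *If $\hat\mu$ is the average of $n$ independent 1-subgaussian variables with mean $\mu$, then $\mathbb P(|\hat\mu-\mu|\ge\varepsilon)\le2e^{-n\varepsilon^2/2}$ for every $\varepsilon>0$.*

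**Lemma B.2** (König [8]). *Suppose at most $N$ players each have a batch of at most $N$ arms. The resulting player-arm pairs can be assigned to $N$ rounds so that no player or arm appears twice in a round.*

*Proof.* We recall the classical argument. The pairs are the edges of a bipartite graph with degrees at most $N$. Color them one at a time with $N$ colors. For an uncolored edge $(i,j)$, some color $\alpha$ is free at $i$ and some color $\beta$ is free at $j$.

If $\alpha$ is not free at $j$, swap the two colors along the maximal path from $j$ whose colors are $\alpha,\beta,\alpha,\dots$. This path enters players only along edges of color $\alpha$, so it avoids $i$. In either case $\alpha$ is now free at both ends, and we give it to $(i,j)$. The colors are the rounds. ∎
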